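\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Sol}{\mathbb{S}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ego}{\mathsf{ego}}
\newcommand{\env}{\mathsf{env}}
\DeclareMathOperator*{\smax}{smax}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\hull}{hull}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\Var}{Var}
\newcommand{\mypara}[1]{\smallskip\noindent{\bf #1.}}

\begin{document}

\title{Entropic Control Improvisation in Stochastic Games:\\ Complete Policies and a SETH-Optimal Accuracy Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropic Reactive Control Improvisation (ERCI) asks for a controller that, against every environment, succeeds with a given probability and acts with a given causal entropy. For stochastic games, the existing solution is a semi-decision procedure over entropy matching policies, with no running time bound in terms of the input and the error. We show that these policies are incomplete, and we replace them by a complete class. For an explicitly given acyclic game $\G$ with horizon $\tau$ and action set $A$, we then synthesize a controller in time $\tilde O(|\G|\,\tau\sqrt{\log|A|/\varepsilon})$, with error $\varepsilon$ in the probability and an entropy error that affects only logarithmic factors. Under the Strong Exponential Time Hypothesis (SETH), no algorithm that is polynomial in the game has a smaller exponent of $1/\varepsilon$. With $\varepsilon$ given in binary, the approximate decision problem is PSPACE-complete. Both lower bounds hold already for deterministic games with two actions per state.
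\end{abstract}

\section{Introduction}

A controller that patrols a building or tests another robot should meet its specification, and it should also be hard to predict. Control improvisation~\cite{ci,rci} makes the second wish part of the specification: it adds a randomness constraint to the usual hard and soft constraints. Vazquez-Chanlatte, Junges, Fremont and Seshia~\cite{erci} brought this idea to stochastic games (SGs), measuring randomness by causal entropy. They call the resulting problem Entropic Reactive Control Improvisation (ERCI).

In a Markov decision process (MDP), the optimal trade-offs between success and entropy are attained by soft Bellman policies, indexed by a \emph{rationality} $\lambda$~\cite{ziebart,erci}. The main theorem of~\cite{erci} extends this to SGs. It states that a family of \emph{entropy matching} policies attains every achievable trade-off. A search over this family gives a semi-decision procedure which, when it halts, takes time $O(\log(1/\kappa^*)\,N_\lambda\log N_\lambda\,|\G|)$. Here $\kappa^*$ is the final tolerance and $N_\lambda$ is the number of rationalities examined.

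Two difficulties remain. First, $N_\lambda$ is not bounded in terms of the game and the error, and we know of no later work that determines the complexity of ERCI. Second, as we show below, the completeness statement is false.

\mypara{Contributions}
We work with explicitly given finite acyclic SGs, the form to which~\cite{erci} reduces ERCI.
\begin{enumerate}
\item We characterize all achievable trade-offs by a soft Bellman recursion that takes a convex envelope at environment states. This yields a complete class of policies (Theorem~\ref{thm:front}).
\item We show that one fixed grid of $O(\tau\sqrt{\log|A|/\varepsilon})$ rationalities serves every game of horizon $\tau$ with action set $A$. A single backward pass approximates the whole Pareto front, with error $\varepsilon$ in the success probability. In exact arithmetic no entropy is lost (Theorem~\ref{thm:alg}).
\item We prove that the exponent $1/2$ of $1/\varepsilon$ is optimal under SETH, among algorithms that are polynomial in the game. We also prove that the approximate problem is PSPACE-complete when $\varepsilon$ is given in binary (Theorem~\ref{thm:hard}). The lower bounds need no chance moves. In contrast, when randomness is imposed by bounding the probability of each path, deterministic games are solvable in polynomial time~\cite{rci}.
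\end{enumerate}

\mypara{Overview}
Sec.~\ref{sec:example} shows how entropy matching fails, and Sec.~\ref{sec:problem} fixes the definitions. Sec.~\ref{sec:front} describes the Pareto front, Sec.~\ref{sec:alg} gives the algorithm, and Sec.~\ref{sec:lower} gives the lower bounds. Related work is discussed in Sec.~\ref{sec:related}. The proofs are collected in Sec.~\ref{sec:proofs}.

\section{Motivating Example}\label{sec:example}

A controller, $\ego$, plays against an environment, $\env$. A play ends in $\top$ (success) or $\bot$ (failure). We call the probability of success the \emph{performance}, and we measure entropy in bits.

An entropy matching policy~\cite[Sec.~VI]{erci} starts with a rationality $\lambda$. It predicts that $\env$ will minimize entropy, breaking ties by performance, and plays the soft Bellman policy of the MDP that this prediction induces. It changes $\lambda$ only after $\env$ departs from the prediction.

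\begin{example}\label{ex:main}
The initial state has a single action, which leads to $s_1$ or $s_2$ with probability $1/2$ each.
\begin{itemize}
\item At $s_1$, $\ego$ chooses between $\top$ and $\bot$.
\item At $s_2$, $\env$ chooses between action $a$, leading to $s_1$, and action $b$, leading to $s_3$.
\item At $s_3$, $\ego$ has four actions, all leading to $\bot$.
\end{itemize}
Let $\ego$ choose $\top$ when $s_1$ is reached directly, and play uniformly after $s_2$. The pair (performance, entropy) is $(3/4,1/2)$ against $a$ and $(1/2,1)$ against $b$. So this policy guarantees $(1/2,1/2)$.

Now consider entropy matching. At every rationality, $a$ yields at most one bit and $b$ yields two, so the prediction is $a$. Hence $\top$ is chosen at $s_1$ with the same probability $q$ on both histories. Against $b$ the performance is $q/2$, and against $a$ the entropy is the binary entropy of $q$. Guaranteeing performance $1/2$ thus forces entropy $0$.
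\end{example}

The proof sketch in~\cite{erci} uses the uniqueness of optimal policies in the predicted MDP. But an optimal policy for the game need not be optimal in that MDP. In the example, entropy $1/2$ allows performance about $0.89$ against $a$, while the good policy has only $3/4$. The MDP results of~\cite{erci} are not affected. The loss in games, however, can be almost total.

\begin{example}
Let $\ego$ start with one action leading to $\top$ and $J$ actions leading to a state of $\env$. There $\env$ moves either to $\top$ or to the state $s_3$ above. The prediction is $\top$, so all $J+1$ actions look equally good, and every rationality gives the uniform distribution. Entropy matching guarantees performance $1/(J+1)$, although performance $1$ is achievable.
\end{example}

\section{Problem Statement}\label{sec:problem}

\subsection{Stochastic Games}

An SG $\G$ has an initial state, two terminal states $\top$ and $\bot$, and finitely many other states, each owned by $\ego$ or $\env$. At a non-terminal state $s$, the owner picks an action $a$ from a nonempty set $A(s)\subseteq A$. The next state is $s'$ with probability $P(s,a,s')$. The game is \emph{deterministic} if all these probabilities are $0$ or $1$. A \emph{node} is a state or a pair $(s,a)$ with $a\in A(s)$.

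As in~\cite[Sec.~IV]{erci}, we assume that the horizon has been unrolled and the hard constraint removed by preprocessing. So $\G$ is acyclic, and the soft constraint is to reach $\top$. We do not require the players to alternate, since states with one action can always be inserted.

Let $\tau\ge1$ be the largest number of actions on a path, and assume $|A|\geq2$. Let $|\G|$ be the number of states plus the number of triples with $P(s,a,s')>0$. We write $\log$ for $\log_2$ and $H(q)$ for the entropy of a distribution $q$.

\subsection{Control Improvisation}

A policy maps each path $\xi$ that ends in a state of its player to a distribution over actions. A pair $\sigma=(\sigma_\ego,\sigma_\env)$ has performance and causal entropy
\[
p_\sigma=\Pr(\text{the play ends in }\top),\qquad
h_\sigma=\mathbb E\sum_{\xi}H\big(\sigma_\ego(\cdot\mid\xi)\big),
\]
where $\xi$ ranges over the prefixes of the play at which $\ego$ moves. The policy $\sigma_\ego$ \emph{guarantees} $(p,h)\in\mathbb R^2$ if $p_\sigma\ge p$ and $h_\sigma\ge h$ for every $\sigma_\env$. The set of points guaranteed by some policy is the \emph{achievable set} $\Sol$. We define $\Sol_v$ in the same way for plays that start at a node $v$. Points are compared coordinatewise, written $\preceq$.

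\begin{remark}
The entropy in~\cite{erci} is conditioned on past states and $\ego$-actions only. It equals $h_\sigma$ when $\sigma_\env$ is deterministic, and is at least $h_\sigma$ otherwise. Some deterministic $\sigma_\env$ minimizes $h_\sigma$, so both definitions give the same set $\Sol$.
\end{remark}

ERCI asks for a policy that guarantees a given point, or for a report that none exists. Its approximate decision version is the following promise problem.

\begin{mdframed}
\textbf{The Gap-ERCI Problem.} The input is an acyclic SG with rational probabilities, rational thresholds $p,h$, and a rational $\varepsilon\in(0,1)$, with all numbers in binary. Accept if $(p,h)\in\Sol$. Reject if $(p-\varepsilon,h-\varepsilon)\notin\Sol$.
\end{mdframed}

We write $L$ for the bit length of the input.

\section{The Pareto Front of a Game}\label{sec:front}

For $\lambda\in[0,\infty)$ let
\[
V_v(\lambda)=\max\{h+\lambda p:(p,h)\in\Sol_v\}.
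\]
Write $\smax_a y_a=\log\sum_a2^{y_a}$. For a function $f$ on an interval, its \emph{convex envelope} $\conv f$ is the supremum of the affine functions that lie below $f$ on that interval.

For $0<\lambda<\infty$, let $x_v(\lambda)$ be the point of $\Sol_v$ that maximizes $h+\lambda p$. We will show that it is unique. Let $x_v(0)$ maximize first $h$ and then $p$, and let $x_v(\infty)$ maximize first $p$ and then $h$.

A \emph{front tracking} policy remembers one rationality $\lambda\in[0,\infty]$ and follows two rules.
\begin{itemize}
\item At an $\ego$-state $s$, it plays $a$ with probability proportional to $2^{V_{s,a}(\lambda)}$. For $\lambda=\infty$, write $x_{s,a}(\infty)=(p_a,h_a)$; the policy plays the actions of largest $p_a$, with probabilities proportional to $2^{h_a}$.
\item After $\env$ plays $a$ at $s$, it replaces $\lambda$ by some $\lambda'$ with $x_{s,a}(\lambda')\succeq x_s(\lambda)$.
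\end{itemize}

\begin{theorem}\label{thm:front}
In every finite acyclic SG, a point $(p,h)$ lies in $\Sol_v$ if and only if $h+\lambda p\le V_v(\lambda)$ for all $\lambda\ge0$. Moreover $V_\top(\lambda)=\lambda$, $V_\bot(\lambda)=0$, and
\begin{equation}\label{eq:bellman}
V_{s,a}=\sum_{s'}P(s,a,s')V_{s'},\qquad
V_s=\begin{cases}
\smax_a V_{s,a}&\text{if $\ego$ owns $s$},\\
\conv\min_a V_{s,a}&\text{if $\env$ owns $s$}.
\end{cases}
\end{equation}
Front tracking policies exist for every initial rationality, and every achievable point is guaranteed by one of them.
\end{theorem}

In Example~\ref{ex:main}, $x_{s_2}(\lambda)=(0,1)$ for all $\lambda$. Front tracking therefore lowers the rationality to $0$ after action $a$. This is the action after which entropy matching leaves it unchanged.

\section{An Approximation Scheme for SGs}\label{sec:alg}

The envelope in~\eqref{eq:bellman} links different rationalities, so we process many of them together.

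\mypara{A Fixed Grid}
Put $\Lambda=\tau\lceil\log|A|\rceil$, which bounds the entropy of every policy. Let $N=\lceil\sqrt{28\tau\Lambda/\varepsilon}\,\rceil$ and
\begin{equation}\label{eq:grid}
\lambda_i=\Lambda\,(i/N)^2,\qquad \lambda_{2N-i}=\Lambda\,(N/i)^2\qquad(0\le i\le N).
\end{equation}
Thus $0=\lambda_0<\dots<\lambda_{2N}=\infty$. For $x=(p,h)$, write $\langle\lambda,x\rangle=h+\lambda p$ and $\langle\infty,x\rangle=p$.

A \emph{table} $\hat V=(\hat V(0),\dots,\hat V(2N))$ describes the polygon $\{x:\langle\lambda_i,x\rangle\le\hat V(i)\text{ for all }i\}$. It is \emph{tight} if each of its lines touches the polygon. For a tight table, lines $i$ and $i+1$ meet in a point of the polygon, which we call its $i$th \emph{corner}. The polygon is the downward closure of the convex hull of its $2N$ corners.

\mypara{Algorithm}
We compute a tight table $\hat V_v$, with polygon $\Pol_v$, for each node $v$, working backward.
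\begin{mdframed}
\begin{enumerate}
\item Set $\hat V_\top(i)=\langle\lambda_i,(1,0)\rangle$ and $\hat V_\bot(i)=0$.
\item At a pair $(s,a)$, set $\hat V_{s,a}(i)=\sum_{s'}P(s,a,s')\hat V_{s'}(i)$.
\item At an $\ego$-state, set $\hat V_s(i)=\smax_a\hat V_{s,a}(i)$ for $i<2N$, and $\hat V_s(2N)=\max_a\hat V_{s,a}(2N)$.
\item At an $\env$-state, take the table $\min_a\hat V_{s,a}(i)$ and tighten it by one convex hull computation.
\end{enumerate}
\end{mdframed}

The synthesized policy remembers the index of a corner. It changes this index only after a move of $\env$, and it may do so at random.

\begin{theorem}\label{thm:alg}
Let $\G$ be a finite acyclic SG and let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] With $O(N|\G|)$ exact real operations (arithmetic, comparison, $\exp$ and $\log$), the algorithm computes a polygon $\Pol\supseteq\Sol$. For every $(p,h)\in\Pol$, a policy with $2N$ memory states and randomized memory updates guarantees $(p-\varepsilon,h)$.
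\item[(b)] Suppose that the game, the thresholds $p,h$, and $\varepsilon,\delta\in(0,1)$ are rational. In
\[
\Big(L+|\G|\,\tau\sqrt{\log|A|/\varepsilon}\Big)\cdot\mathrm{polylog}\frac{L}{\varepsilon\delta}
\]
bit operations, one can either report correctly that $(p,h)\notin\Sol$, or output a policy with $O(N)$ memory states that guarantees $(p-\varepsilon,h-\delta)$.
\end{enumerate}
\end{theorem}

\mypara{Termination and Run Time}
The procedure halts on every input, including points of the Pareto front. Taking $\delta=\varepsilon$ solves Gap-ERCI. For an exact answer, run it on $(p,h)$ and on $(p+\varepsilon,h+\varepsilon)$ while halving $\varepsilon$. If $(p,h)$ is at distance $\Delta>0$ from the boundary of $\Sol$, this decides membership once $\varepsilon$ is of order $\Delta$.

\section{Lower Bounds}\label{sec:lower}

For MDPs, a binary search on $\lambda$ suffices~\cite{erci}. One might hope for a similarly cheap search in games. The next theorem rules this out under standard assumptions. SETH~\cite{ip} asserts that for every $\beta>0$ there is an $r$ such that $r$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\beta)n})$.

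\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(a)] Gap-ERCI is PSPACE-complete.
\item[(b)] Under SETH, there are no constants $c$ and $\beta>0$ such that Gap-ERCI can be solved in time $O(L^c\,\varepsilon^{-1/2+\beta})$.
\end{enumerate}
Both lower bounds hold for deterministic games with at most two actions per state and $p=1/2$.
\end{theorem}

In particular, exact ERCI is PSPACE-hard. Both bounds come from one reduction from quantified Boolean formulas.

\begin{proposition}\label{prop:red}
Consider a closed prenex formula whose matrix is a CNF with $m$ clauses. Suppose that its $n$ variables form $k$ consecutive blocks of equal size, each under a single quantifier. Let $k_\forall$ blocks be universal, and put $B=2^{n/k}$. In time $B\cdot\mathrm{poly}(n+m)$ one can construct a deterministic acyclic game with at most two actions per state, and rationals $h,\varepsilon$ with
\[
1/\varepsilon\le4^n\,2^{22k}B^{k_\forall}\,\mathrm{poly}(n+m),
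\]
such that $(\frac12,h)\in\Sol$ if the formula is false, and $(\frac12-\varepsilon,h-\varepsilon)\notin\Sol$ if it is true.
\end{proposition}

\mypara{Rationalities as Assignments}
We read~\eqref{eq:bellman} as a circuit whose wires carry convex functions of $\lambda$. We mark $2^n$ rationalities, one for each assignment, at spacing about $2^{-n}$. A function stores ``true'' at a marked point by touching a fixed parabola there, and ``false'' by staying above the tangent of the parabola. This spacing leaves room for a margin of about $4^{-n}$, which is the source of the exponent $1/2$.

Environment states compute disjunctions, and controller states compute conjunctions, at all marked points at once. To evaluate a quantifier, we must also move stored values from one marked point to another. The straight segments of a convex envelope do this.

\section{Discussion and Related Work}\label{sec:related}

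\subsection{Control Improvisation in the Literature}

The ERCI problem, the preprocessing, the convexity of $\Sol$, and the plan of storing a front at each node all come from~\cite{erci}. The soft Bellman equations are from the theory of maximum causal entropy~\cite{ziebart}. Gittis, Vin and Fremont~\cite{lqci} solve a maximum-entropy form of improvisation by convex optimization, in a setting with no adversary.

Reactive control improvisation~\cite{rci} has an adversary but no chance moves, and it bounds the probability of each path. It takes polynomial time for reachability, safety and DFA specifications. Its PSPACE-hardness results use more succinct specifications, such as temporal logic formulas. Theorem~\ref{thm:hard} shows that with an entropy constraint, reachability in an explicit graph is already PSPACE-hard.

\subsection{Additional Related Work}

For games with several expected-reward objectives, Chen et al.~\cite{chen} give a recursion on achievable sets that intersects at adversarial states. Theorem~\ref{thm:front} adapts that recursion to entropy, and using corners as randomly updated memory follows~\cite{urban}. The PSPACE-hardness in~\cite{chen} lets the number of objectives grow. Brenguier and Forejt~\cite{bf} study stopping games with two reward objectives, and Ashok et al.~\cite{ashok} approximate fronts for several reachability objectives. These works do not treat entropy. In their setting the controller takes an exact maximum of support functions, whereas our reduction has only the smooth operator $\smax$ and no numerical rewards.

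Entropy-regularized games~\cite{savas,grill} give both players one scalar objective. In ERCI the adversary may attack either constraint, which is why the envelope appears. Envelopes play a similar role in games of incomplete information~\cite{am}. Krishna et al.~\cite{krishna} study games whose objective is the entropy of a distribution over states, which is a different quantity from causal entropy.

Outer approximation along fixed directions is a standard method~\cite{jyc}, and the rate $\varepsilon^{-1/2}$ is classical for approximating one convex function~\cite{rote}. The point of Theorem~\ref{thm:alg} is that a grid chosen in advance attains this rate through the whole recursion, without loss of entropy. Finally, Hrube\v{s} and Yehudayoff~\cite{hy} showed that small circuits of Minkowski sums and convex hulls can produce polygons with exponentially many vertices. Our construction of many parabolic arcs is in the same spirit.

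\section{Conclusion}

For explicit acyclic games, we have given a complete class of policies for ERCI and an approximation scheme whose exponent in $1/\varepsilon$ is optimal under SETH. We have not implemented the scheme, and we do not claim that its dependence on the horizon is optimal. The complexity of exact membership in $\Sol$, beyond PSPACE-hardness, remains open.

\section{Proofs}\label{sec:proofs}

We use Gibbs' variational principle throughout: the maximum of $H(q)+\sum_aq_ay_a$ over distributions $q$ is $\smax_ay_a$, and it is attained only at $q_a\propto2^{y_a}$.

\subsection{Completeness of Front Tracking}

\begin{proof}[Proof of Theorem~\ref{thm:front}]
\emph{The recursion.} Performance and entropy are expected sums along the play, and both players may choose their continuations independently after distinct histories. So the worst case of each quantity obeys the usual backward recursion. This gives
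\begin{equation}\label{eq:sets}
\Sol_{s,a}=\sum_{s'}P(s,a,s')\,\Sol_{s'},\qquad
\Sol_s=\begin{cases}
\bigcup_q\big((0,H(q))+\sum_aq_a\Sol_{s,a}\big)&\text{at $\ego$-states},\\
\bigcap_a\Sol_{s,a}&\text{at $\env$-states}.
\end{cases}
\end{equation}
By induction and the concavity of $H$, each $\Sol_v$ is convex. It is the downward closure of a compact set, because the policies form a compact set on which the two worst-case values are continuous. So $\Sol_v$ is the intersection of its supporting half-planes. Their normals are nonnegative, and the one with normal $(1,0)$ is implied by letting $\lambda\to\infty$. This proves the first claim.

At pairs and at $\ego$-states, \eqref{eq:bellman} follows from~\eqref{eq:sets} and Gibbs' principle. At an $\env$-state, $(p,h)\in\Sol_s$ exactly when the line $\lambda\mapsto h+\lambda p$ lies below $\min_aV_{s,a}$. The supremum of these lines is the convex envelope.

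\emph{Uniqueness.} Fix $0<\lambda<\infty$ and use induction. Uniqueness of the maximizer is clear at terminal states and passes through weighted sums. At an $\ego$-state, a maximizer must use the Gibbs distribution, which has full support, and the maximizer of each $\Sol_{s,a}$.

At an $\env$-state, suppose that there are two maximizers. Their midpoint lies on the boundary of $\Sol_s$, hence on the boundary of some $\Sol_{s,a}$. This set contains both points, so its supporting line at the midpoint passes through both. They are then two maximizers in $\Sol_{s,a}$, a contradiction.

\emph{The policies.} Every point of $\Sol_v$ is dominated by a maximal point. A supporting line at a maximal point shows that it equals $x_v(\lambda)$ for some $\lambda\in[0,\infty]$. Since $x_s(\lambda)\in\Sol_{s,a}$ at an $\env$-state, the update $\lambda'$ always exists.

For $0<\lambda<\infty$, the uniqueness argument gives
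\[
x_{s,a}(\lambda)=\sum_{s'}P(s,a,s')\,x_{s'}(\lambda),\qquad
x_s(\lambda)=(0,H(q))+\sum_aq_a\,x_{s,a}(\lambda)
\]
at pairs and at $\ego$-states, where $q$ is the distribution played by front tracking. Maximizing the two coordinates in turn gives the same identities for $\lambda=0$ and $\lambda=\infty$. By induction, front tracking from $v$ with rationality $\lambda$ guarantees $x_v(\lambda)$.
\end{proof}

\subsection{Correctness of the Approximation Scheme}

Only the $\ego$-states introduce an error. The next lemma bounds it.

\begin{lemma}\label{lem:step}
Let $x_a=(p_a,h_a)\in[0,1]\times[0,\Lambda-\log|A|]$ for $a\in A(s)$. Put $W(\lambda)=\smax_a\langle\lambda,x_a\rangle$ for finite $\lambda$, and $W(\infty)=\max_ap_a$. Fix $i<2N$, and let $\hat x=(\hat p,\hat h)$ satisfy $\langle\lambda_j,\hat x\rangle=W(\lambda_j)$ for $j=i,i+1$. Then $\hat x\in[0,1]\times[0,\log|A|+\max_ah_a]$, and some distribution $q$ satisfies
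\[
(0,H(q))+\sum_aq_ax_a\succeq\hat x-(28\Lambda/N^2,\,0).
\]
\end{lemma}

\begin{proof}
Let $q^\lambda_a\propto2^{h_a+\lambda p_a}$ and $(p(\lambda),h(\lambda))=(0,H(q^\lambda))+\sum_aq_a^\lambda x_a$. Then $W=h+\lambda p$ and $W'=p$. Hence $h'=-\lambda p'$, and direct differentiation gives $p'=\ln2\cdot\Var_{q^\lambda}(p_a)$. We claim that
\begin{equation}\label{eq:curv}
0\le p'(\lambda)\le\min\{1/4,\;7\Lambda^2/\lambda^2\}.
\end{equation}
The bound $1/4$ holds because $p_a\in[0,1]$. For the other bound, put $Y_a=h_a-\log q_a^\lambda\ge0$, so that $\lambda p_a=W(\lambda)-Y_a$. If $Y_a>\Lambda+t$, then $q^\lambda_a<2^{-t}/|A|$. So this event has $q^\lambda$-probability at most $2^{-t}$, and
\[
(\mathbb E\,Y^2)^{1/2}\le\Lambda+\sqrt2/\ln2\le3.05\,\Lambda .
\]
Thus $\lambda^2p'\le\ln2\cdot\mathbb E\,Y^2\le7\Lambda^2$.

Write $\alpha=\lambda_i$ and $\beta=\lambda_{i+1}$, and first let $\beta<\infty$. Then $\hat p$ is the slope of the chord of $W$, so $p(\alpha)\le\hat p\le p(\beta)$. It follows that $h(\beta)\le\hat h\le h(\alpha)$. This gives the stated range of $\hat x$, and a $\lambda\in[\alpha,\beta]$ with $h(\lambda)=\hat h$. For this $\lambda$,
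\[
\beta\big(\hat p-p(\lambda)\big)=W(\beta)-h(\lambda)-\beta p(\lambda)
=\int_\lambda^\beta(\beta-u)\,p'(u)\,du .
\]
Hence $\hat p-p(\lambda)\le(1-\alpha/\beta)(p(\beta)-p(\alpha))$. We now apply~\eqref{eq:grid} and~\eqref{eq:curv}. If $i<N$, this bound is at most
\[
\frac{2i+1}{(i+1)^2}\cdot\frac{\Lambda(2i+1)}{4N^2}\le\frac{\Lambda}{N^2}.
\]
Otherwise $\alpha=\Lambda N^2/(j+1)^2$ and $\beta=\Lambda N^2/j^2$ for some $j\ge1$, and it is at most
\[
\frac{2j+1}{(j+1)^2}\cdot\frac{7\Lambda(2j+1)}{N^2}\le\frac{28\Lambda}{N^2}.
\]
In both cases take $q=q^\lambda$.

If $\beta=\infty$, then $\hat p=\max_ap_a=\lim_{\lambda\to\infty}p(\lambda)$ and $0\le\hat h=W(\alpha)-\alpha\hat p\le h(\alpha)$. Take $q=q^\alpha$. By~\eqref{eq:curv}, $\hat p-p(\alpha)\le7\Lambda^2/\alpha=7\Lambda/N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
\emph{The polygons.} Apply the operations of~\eqref{eq:sets} to the polygons of the children. Weighted sums and intersections keep all edge normals in the grid, so steps 2 and 4 compute them exactly. Step 3 computes the support values of the resulting set, so its table is tight and its polygon contains that set. By induction, $\Pol_v\supseteq\Sol_v$.

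To describe tightening, \emph{normalize} a table by setting $t_i=\lambda_i/(1+\lambda_i)$ and $u_i=\hat V(i)/(1+\lambda_i)$, with $t_{2N}=1$ and $u_{2N}=\hat V(2N)$. The constraints become $t_ip+(1-t_i)h\le u_i$. By linear programming duality, tightening replaces the points $(t_i,u_i)$ by their lower convex hull. The points are sorted, so this takes $O(N)$ operations. The total is $O(N|\G|)$.

Write $x_{v,i}$ for the $i$th corner of $\Pol_v$. We claim that it lies in $[0,1]\times[0,\tau_v\log|A|]$, where $\tau_v$ is the largest number of actions still to be chosen from $v$. At a pair, the corner is the weighted sum of the children's $i$th corners. At an $\ego$-state, it is the point $\hat x$ of Lemma~\ref{lem:step} for $x_a=x_{(s,a),i}$. At an $\env$-state, the upper bounds are inherited. The corner is dominated by a nonnegative point of each child, so its positive part also lies in the intersection. A corner is maximal, so it equals its positive part. This proves the claim, and with it the hypothesis of Lemma~\ref{lem:step}.

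\emph{The policy.} Given $(p,h)\in\Pol$, draw the initial memory $i$ so that the expected corner dominates $(p,h)$. Then proceed as follows.
\begin{itemize}
\item At an $\ego$-state $s$, play the distribution $q_{s,i}$ of Lemma~\ref{lem:step}. Keep $i$ through this move and through chance moves.
\item After $\env$ plays $a$ at $s$, draw a new memory $j$ with $\mathbb E\,x_{(s,a),j}\succeq x_{s,i}$. This is possible because $x_{s,i}\in\Pol_{s,a}$.
\end{itemize}
Fix any $\sigma_\env$. Consider the current corner plus $(0,\sum H(q_{s,i}))$, where the sum is over the past moves of $\ego$. In expectation, its second coordinate never decreases. Its first coordinate decreases only at moves of $\ego$, each time by at most $28\Lambda/N^2\le\varepsilon/\tau$. All corners of $\top$ equal $(1,0)$, and all corners of $\bot$ equal $(0,0)$. So the performance is at least $p-\varepsilon$, and $\mathbb E\sum H(q_{s,i})\ge h$.

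The environment sees only the path, so the law of the memory given the path $\xi$ does not depend on $\sigma_\env$. The controller therefore implements the policy $\sigma_\ego(\cdot\mid\xi)=\mathbb E[q_{s,i}\mid\xi]$. By concavity of $H$, its causal entropy is at least $\mathbb E\sum H(q_{s,i})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
Use the grid for $\varepsilon/2$. Let $\zeta=\min\{\varepsilon,\delta\}/(C\tau)$ for a large constant $C$. On normalized tables, each step of the algorithm is monotone and commutes with adding a constant. It is therefore nonexpansive in the maximum norm. If each step is evaluated to accuracy $2^{-b}$, all tables have error $O(\tau2^{-b})$. A corner is a linear function of two table entries, with coefficients bounded by $\mathrm{poly}(N,\Lambda)$. So $b=O(\log(L/(\varepsilon\delta)))$ bits give all normalized entries and all corners to within $\zeta$.

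If $(p-\zeta,h-\zeta)$ violates a computed constraint at the initial state, then $(p,h)\notin\Pol$, and we report $(p,h)\notin\Sol$. Otherwise $(p-2\zeta,h-2\zeta)\in\Pol$, and we build the policy of part (a) for this point.

Each $q_{s,i}$ is found by bisection on $h(\lambda)$ in Lemma~\ref{lem:step}, with $\lambda\le\Lambda N^2$. By~\eqref{eq:curv}, both $p(\lambda)$ and $h(\lambda)$ are $2\Lambda$-Lipschitz, so $O(b)$ steps suffice. For a memory update, the computed corner minus $(2\zeta,2\zeta)$ is dominated by a convex combination of two computed corners of the child. We find them by binary search on the convex hull of those corners. The initial memory is handled in the same way. Finally, round all probabilities to $O(b)$ bits.

Each one-step inequality used in part (a) now holds up to $O(\zeta)$ in both coordinates. The extra loss over a play is $O(\tau\zeta)\le\min\{\varepsilon/2,\delta\}$. After reading the input, we have used $N|\G|\cdot\mathrm{poly}(b)$ bit operations.
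\end{proof}

\subsection{The Reduction}

We prove Proposition~\ref{prop:red}. We first build a circuit that evaluates the formula, and then turn the circuit into a game.

\mypara{Parameters}
For $0\le j\le k$, let
\[
d_j=(512B)^{-j},\qquad R_j=d_j/128,\qquad
X_j=\Big\{\sum_{i\le j}b_id_i:\ b_1,\dots,b_j\in\{1,\dots,B\}\Big\}.
\]
Thus $X_0=\{0\}$ and $R_j=4Bd_{j+1}$. We identify the digit $b_i$ with an assignment to block $i$. A point of $X_j$ is then an assignment to the first $j$ blocks. Put
\[
\gamma_0=d_k^2/4,\qquad \gamma_*=\frac{\gamma_0}{m\,10^kB^{k_\forall}} .
\]
Let $T=C(n+m)$, $\rho=12T$, $\eta_0=2^{-T}$ and $\eta=(k+1)\eta_0$. Since $\log(1/\gamma_*)=O(n+\log m)$, a large integer constant $C$ ensures that $\eta\le\min\{\gamma_*/16,\,R_k^2/4\}$.

\mypara{Circuits}
Wires carry convex functions on $I=[-1,\infty)$. The two inputs are
\[
F_\top(y)=\rho+\rho y/2,\qquad F_\bot(y)=-\rho y/2 .
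\]
There are two kinds of gates:
\begin{itemize}
\item a \emph{sum gate} computes $\ln\sum_ic_ie^{F_i}$, with fixed real weights $c_i>0$;
\item a \emph{hull gate} computes $\hull_iF_i=\conv\min_iF_i$.
\end{itemize}
Both kinds preserve convexity, are monotone, and commute with adding the same affine function to all arguments. In particular they are nonexpansive in the supremum norm. Adding a constant is a sum gate. So is $\mean(F_1,\dots,F_r)=\ln(\frac1r\sum_ie^{F_i})$, which lies between the arithmetic mean and the maximum of its arguments.

We need three tools.

\emph{Lines.} Let $|\mu|\le4\sqrt2\,T$ and $q=1/2+\mu/\rho$, so that $q\in[0.02,0.98]$. For $y_0=\pm1$, one sum gate computes
\[
\ln\big(qe^{\rho(y-y_0)/2}+(1-q)e^{-\rho(y-y_0)/2}\big)+\mu y_0 .
\]
By Jensen's inequality this is at least $\mu y$, with equality at $y_0$. The hull of these two gates therefore equals $\mu y$ on $[-1,1]$.

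\emph{Squares.} Let $\Gamma=\{i/T:i\in\mathbb Z,\ |i|\le2T^2\}$ and $w_t=e^{-t^2}/(T\sqrt\pi)$. Then
\begin{equation}\label{eq:gauss}
\Big|\ln\sum_{t\in\Gamma}w_te^{2tx}-x^2\Big|\le\eta_0\qquad\text{for }|x|\le T .
\end{equation}
Indeed, the sum equals $e^{x^2}\frac1{T\sqrt\pi}\sum_{t\in\Gamma}e^{-(t-x)^2}$, and Poisson summation gives
\[
\frac1{T\sqrt\pi}\sum_{i\in\mathbb Z}e^{-(i/T-x)^2}=\sum_{r\in\mathbb Z}e^{-\pi^2r^2T^2}\cos(2\pi rTx)=1+O(e^{-T^2}).
\]
The terms outside $\Gamma$ have $|i/T-x|>T$, and they contribute $O(e^{-T^2})$.

\emph{Tangents.} Let $F$ be convex on $I$, and let $f$ be a parabola with leading coefficient at least $2$. Suppose that $|F-f|\le\eta'\le R^2/4$ on $[z-R,z+R]\subseteq I$. If $\ell$ is the tangent to $f$ at a point $x$ with $|x-z|\le R/2$, then
\begin{equation}\label{eq:tangent}
F\ge\ell-\eta'\quad\text{on all of }I .
\end{equation}
On $[z-R,z+R]$ this is clear. The convex function $F-\ell$ is at most $\eta'$ at $x$, and at least $R^2/2-\eta'\ge\eta'$ at both ends of this interval. So it is at least $\eta'$ outside the interval.

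\mypara{Parabolic Arcs}
To each literal we attach a \emph{penalty} $\psi=(\psi_1,\dots,\psi_k)$. We set $\psi_i(b)=\gamma_0$ if the variable of the literal lies in block $i$ and $b$ falsifies the literal, and $\psi_i(b)=0$ otherwise. We also use the zero penalty. For $z\in X_j$ with digits $b_i$, put $\psi(z)=\sum_{i\le j}\psi_i(b_i)$.

\begin{lemma}\label{lem:arcs}
There are $K_0,\dots,K_k\in[1,2]$ and a circuit of size $B\cdot\mathrm{poly}(n+m)$ with the following property. For every penalty $\psi$, every $j\le k$ and every $|\theta|\le R_j$, one further sum gate $G^\psi_{j,\theta}$ with $|\Gamma|$ arguments satisfies
\begin{equation}\label{eq:arcs}
\big|G^\psi_{j,\theta}(y)-y^2-K_j(y-z-\theta)^2-\psi(z)\big|\le(j+1)\eta_0
\end{equation}
for all $z\in X_j$ and $|y-z|\le R_j$.
\end{lemma}

\begin{proof}
Let $K_0=1$. Then $y^2+(y-\theta)^2=x^2+\theta^2/2$ for $x=\sqrt2(y-\theta/2)$. By~\eqref{eq:gauss}, a sum gate over the lines of slopes $2\sqrt2\,t$, $t\in\Gamma$, satisfies~\eqref{eq:arcs} for $j=0$.

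To pass from $j$ to $j+1$, write $K=K_j$, $d=d_{j+1}$ and $R=R_{j+1}=d/128$. We use two steps.

\emph{Step 1: a hull multiplies the arcs.} For $|\theta|\le8R$, define
\[
E_\theta=\hull_{1\le b\le B}\big(G^\psi_{j,\,bd+\theta}+\psi_{j+1}(b)\big).
\]
Fix $z\in X_j$. Put $a_b=z+bd+\theta$ and $f_b(y)=y^2+K(y-a_b)^2+\psi(z+bd)$. We claim that
\begin{equation}\label{eq:E}
|E_\theta(y)-f_b(y)|\le(j+1)\eta_0\qquad\text{whenever }|y-z-bd|\le R .
\end{equation}
The upper bound on $E_\theta$ holds because a hull lies below each argument.

For the lower bound, let $2c=f_b'(y)$. Then $|c-a_b|=(1+K)|y-a_b|\le27R\le d/4$. So $|c-a_{b'}|\ge3d/4$ for every $b'\ne b$. For any $b'$, the tangent to $f_{b'}$ of slope $2c$ is the line
\[
y'\mapsto2cy'-c^2+\frac K{1+K}(c-a_{b'})^2+\psi(z+b'd).
\]
It touches $f_{b'}$ between $c$ and $a_{b'}$, hence within $2Bd=R_j/2$ of $z$. The line for $b'=b$ is the lowest of these lines, because
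\[
\frac K{1+K}\Big(\frac{9d^2}{16}-\frac{d^2}{16}\Big)\ge\frac{d^2}4\ge\gamma_0 .
\]
By~\eqref{eq:tangent}, this line minus $(j+1)\eta_0$ lies below every argument of $E_\theta$ on $I$. So it lies below $E_\theta$. Evaluating at $y$ proves~\eqref{eq:E}.

\emph{Step 2: a sum makes the shift adjustable.} Put $\omega=4R/T$, and add to the circuit the gates $E_{-\omega t}$ for $t\in\Gamma$. This is allowed since $|\omega t|\le8R$. Let $K_{j+1}=K+K^2\omega^2$. The increments are at most $d_{j+1}^2$, so all $K_j$ stay in $[1,2]$.

Given $|\theta|\le R$, set $\nu=-K_{j+1}\theta/(K\omega)$, so that $|\nu|\le T/2$. Define
\[
G^\psi_{j+1,\theta}=\ln\sum_{t\in\Gamma}w_t\,e^{2t\nu-K\omega^2t^2}\,e^{E_{-\omega t}}\;+\;K_{j+1}\theta^2-\nu^2 .
\]
Let $y=z'+u$ with $z'\in X_{j+1}$ and $|u|\le R$. By~\eqref{eq:E}, up to an error $(j+1)\eta_0$, the logarithm equals
\[
y^2+\psi(z')+Ku^2+\ln\sum_{t\in\Gamma}w_te^{2t(K\omega u+\nu)} .
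\]
Since $|K\omega u+\nu|\le T$, the last term is within $\eta_0$ of $(K\omega u+\nu)^2$. Finally,
\[
Ku^2+(K\omega u+\nu)^2+K_{j+1}\theta^2-\nu^2=K_{j+1}(u-\theta)^2 ,
\]
which proves~\eqref{eq:arcs} for $j+1$. Each of the $k$ levels adds $O(B|\Gamma|^2)$ wires for each of the $2n+1$ penalties.
\end{proof}

\mypara{Truth Values}
Let $\ell_z(y)=2zy-z^2$ be the tangent to $y^2$ at $z$. A function $F$ \emph{encodes} a predicate $\Phi$ on $X_j$ \emph{with margin} $\gamma$ if, for every $z\in X_j$:
\begin{itemize}
\item if $\Phi(z)$ is true, then $F\ge\ell_z-\eta$ on $I$ and $F(z)\le z^2+\eta$;
\item if $\Phi(z)$ is false, then $F\ge\ell_z+\gamma-\eta$ on $I$.
\end{itemize}
By~\eqref{eq:arcs} and~\eqref{eq:tangent}, $G^\psi_{k,0}$ encodes the literal of $\psi$ on $X_k$ with margin $\gamma_0$.

Suppose that $F_1,\dots,F_r$ encode predicates on $X_j$ with margin $\gamma$. Their hull lies below each $F_i$ and above every line that lies below all of them. So it encodes the disjunction with margin $\gamma$. Their $\mean$ lies between their arithmetic mean and their maximum. So it encodes the conjunction with margin $\gamma/r$.

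It remains to move truth values between points.

\begin{lemma}\label{lem:move}
Let $F$ encode $\Phi$ on $X_{j+1}$ with margin $\gamma\le d_k^2$, and let $t=bd_{j+1}$ with $b\in\{1,\dots,B\}$. With $O(|\Gamma|)$ further wires, one can encode the predicate $z\mapsto\Phi(z+t)$ on $X_j$ with margin $\gamma/10$.
\end{lemma}

\begin{proof}
Put $K=K_j$ and $\kappa=1+K\in[2,3]$. For $|a|\le2t$, let $C_a=G^0_{j,\,\kappa a/K}-\kappa a^2/K$. This is defined because $|\kappa a/K|\le4t\le R_j$. Build
\[
U_1=\mean\big(F,\;C_{t+t/\kappa}+t^2-t^2/\kappa\big)-t^2,\qquad
U_2=\hull(U_1,C_{-t}),\qquad
F'=\mean(U_2,C_0).
\]
These gates do not depend on $z$. To analyze them, fix $z\in X_j$, write $y=z+u$, and subtract $\ell_z$ from every function. This subtraction commutes with the gates.

In these coordinates, $C_a$ is within $\eta$ of $\kappa(u-a)^2$ for $|u|\le R_j$. The second argument of the first $\mean$ is within $\eta$ of
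\[
g(u)=t^2-2t(u-t)+\kappa(u-t)^2 .
\]
By~\eqref{eq:tangent}, tangents to these parabolas at points with $|u|\le2t$ are lower bounds on all of $I$, up to $\eta$.

Let $\gamma'=0$ if $\Phi(z+t)$ is true, and $\gamma'=\gamma$ otherwise. The hypothesis on $F$ gives $F\ge2tu-t^2+\gamma'-\eta$. Put $\mu=\gamma'/(4t)$. Since $\gamma'\le t^2$, we have $\mu\le t/4$ and $\mu^2\le\gamma'/16$. The tangent to $g$ at $t+\mu/\kappa$ is $t^2+(2\mu-2t)(u-t)-\mu^2/\kappa$. Averaging it with the bound on $F$ gives the first inequality below. The other two use the tangents at $-t+\mu/(2\kappa)$ and at $-\mu/(2\kappa)$:
\begin{align*}
U_1&\ge\gamma'/2+\mu(u-t)-\mu^2/(2\kappa)-\eta,\\
C_{-t}&\ge\mu(u+t)-\mu^2/(4\kappa)-\eta,\\
C_0&\ge-\mu u-\mu^2/(4\kappa)-\eta .
\end{align*}
Since $\mu t=\gamma'/4$ and $\kappa\ge2$, both $U_1$ and $C_{-t}$ lie above the line $\gamma'/4+\mu u-\mu^2/4-\eta$. So does their hull $U_2$. Averaging with $C_0$ cancels the slope:
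\[
F'\ge\gamma'/8-3\mu^2/16-\eta\ge\gamma'/10-\eta .
\]
This is the required lower bound in both cases.

Suppose now that $\Phi(z+t)$ is true. At $u=t$, both arguments of the first $\mean$ are at most $t^2+\eta$, so $U_1(t)\le\eta$. Also $C_{-t}(-t)\le\eta$. By convexity, $U_2(0)\le\eta$. Since $C_0(0)\le\eta$, we get $F'(0)\le\eta$, as required.
\end{proof}

\mypara{Evaluating the Formula}
A hull for each clause and one $\mean$ over the clauses encode the matrix on $X_k$ with margin $\gamma_0/m$. We then eliminate the blocks, starting with the innermost. For each block, apply Lemma~\ref{lem:move} to all $B$ digits. Combine the results by a hull if the block is existential, and by a $\mean$ if it is universal.

The output $F$ encodes the whole formula on $X_0=\{0\}$ with margin $\gamma_*$. That is,
\begin{equation}\label{eq:out}
F(0)\le\eta\ \text{ if the formula is true},\qquad F\ge\gamma_*-\eta\ \text{ on $I$ if it is false}.
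\end{equation}
The circuit has size $B\cdot\mathrm{poly}(n+m)$ and depth $O(k)$. All weights lie between $2^{-\mathrm{poly}(n+m)}$ and $2^{\mathrm{poly}(n+m)}$. By their explicit formulas, they can be computed to any polynomial number of bits in polynomial time.

\mypara{From the Circuit to a Game}
Insert identity sum gates so that the circuit is layered, with the inputs in layer $0$ and the output in layer $D=O(k)$.

For an integer $M'\ge1$, an \emph{$M'$-multiplier} is an acyclic graph of $\ego$-states with exactly $M'$ action sequences from its entry to its exit. It needs only $O(\log(2M'))$ states with at most two actions each. Indeed, two parallel actions double the count, and an extra action leading directly to the exit adds one. By~\eqref{eq:bellman}, the multiplier adds $\log M'$ to the function $V$ of its exit.

Fix a power of two $M$, and translate the gates as follows.
\begin{itemize}
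\item The inputs become the states $\top$ and $\bot$.
\item A sum gate with weights $c_i$ becomes an $\ego$-state. Its $i$th action leads through an $M_i$-multiplier to the $i$th argument, where $M_i$ is a positive integer within $1$ of $Mc_i$.
\item A hull gate becomes an $\env$-state. Its $i$th action leads through an $M$-multiplier to the $i$th argument.
\end{itemize}
Replace each state with more than two actions by a binary tree of states with the same owner. By~\eqref{eq:bellman}, this does not change $V$. The game is deterministic and acyclic.

Substitute $y=\lambda\ln2/\rho-1$, which maps $[0,\infty)$ onto $I$. For the state $s$ of a gate in layer $r$, put
\[
\tilde F_s(y)=\ln2\cdot V_s(\lambda)-\rho y/2-r\ln M .
\]
At the terminal states this gives $F_\top$ and $F_\bot$. By~\eqref{eq:bellman}, the functions $\tilde F_s$ obey the gate equations exactly, with weights $M_i/M$ in place of $c_i$. The gates are nonexpansive. So some $M=2^{\mathrm{poly}(n+m)}$ with $\ln M\ge\rho$ gives $|\tilde F-F|\le\eta$ on $I$ at the output.

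Take the state of the output gate as the initial state, and put $h_0=(D\ln M-\rho/2)/\ln2$. Then
\[
V(\lambda)=h_0+\lambda/2+\tilde F(y)/\ln2 .
\]
Compute a rational $h\in[h_0+\frac34\gamma_*,\,h_0+\gamma_*]$ of polynomial length, and let $\varepsilon=\gamma_*/(2+4\rho)$.

If the formula is false, then~\eqref{eq:out} gives $\tilde F\ge\frac78\gamma_*$ on $I$. So $V(\lambda)\ge h+\lambda/2$ for all $\lambda\ge0$. By Theorem~\ref{thm:front}, $(\frac12,h)\in\Sol$.

If the formula is true, then $\tilde F(0)\le\gamma_*/8$. At $\lambda_*=\rho/\ln2<2\rho$, this gives
\[
V(\lambda_*)<h_0+\lambda_*/2+\gamma_*/4\le(h-\varepsilon)+\lambda_*(\tfrac12-\varepsilon).
\]
So $(\frac12-\varepsilon,h-\varepsilon)\notin\Sol$.

Finally, $B^k=2^n$ gives $1/\gamma_*=4m\,4^n(10\cdot512^2)^kB^{k_\forall}$, and $10\cdot512^2<2^{22}$. This proves Proposition~\ref{prop:red}.\qed

\subsection{Complexity of Gap-ERCI}

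\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) Deciding the truth of a prenex formula with a CNF matrix is PSPACE-complete~\cite{sm}, and PSPACE is closed under complement. With $k=n$ and $B=2$, Proposition~\ref{prop:red} is a polynomial-time reduction. This proves hardness.

For membership, run the test from the proof of Theorem~\ref{thm:alg}(b) with $\delta=\varepsilon$, recomputing table entries instead of storing them. Grid indices and rounded entries have polynomially many bits. At a pair or an $\ego$-state, entry $i$ depends only on entry $i$ of the children. At an $\env$-state, normalized entry $i$ is the minimum, over $j\le i\le j'$, of the linear interpolation between the untightened entries $j$ and $j'$. We can loop over these indices. The recursion has depth $O(\tau)$, and each call uses polynomial space.

(b) Suppose that such an algorithm exists. We may assume $c\ge1$ and $\beta\le1/2$. Fix an integer $k\ge c/\beta$. Given an $r$-CNF on $n$ variables, remove duplicate clauses so that $m=O(n^r)$, and add fewer than $k$ variables so that $k$ divides $n$. Quantify all variables existentially.

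Proposition~\ref{prop:red} gives an instance with $L\le2^{n/k}\,\mathrm{poly}(n)$ and $1/\varepsilon\le4^n\,\mathrm{poly}(n)$. Satisfiability is then decided in time
\[
2^{cn/k}\cdot2^{(1-2\beta)n}\cdot\mathrm{poly}(n)\le2^{(1-\beta)n}\,\mathrm{poly}(n).
\]
This holds for every $r$ with the same $\beta$, which contradicts SETH.
\end{proof}

\end{document}
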